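\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\sssec}[1]{\vspace*{0.08in}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Twin Injection: Near-Tight Limits of Deterministic RAG Sanitizers against Corpus-Aware Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retrieval-augmented generation (RAG) systems often defend against injected passages with a \emph{sanitizer}, which inspects a pool of candidates and forwards $k$ of them to the LLM. Wu and Saxena showed that truthful, one-sided passages evade existing sanitizers. They argued that escaping their own filter requires knowledge of the benign passages. We determine what this knowledge is worth against every deterministic sanitizer. In our model, the benign pool consists of $N$ independent draws from a distribution of sufficiently high min-entropy. A computationally unbounded attacker reads the pool and adds $m$ passages.

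For fixed $k$, we prove a \emph{re-roll law}: up to a factor $O(\log N)$, $m$ passages are worth $m$ tries at a uniformly random context. Suppose that a random context meets the attacker's goal with probability $\gamma$. Then every deterministic sanitizer is defeated on most pools once $m\gamma$ exceeds a constant. Conversely, for $2k\le m\le N/3$, a hash-based sanitizer withstands all injections on most pools when $m\gamma\log N$ is small. It follows that taking $a$ of the $k$ slots costs $\tilde\Theta(N^{a/(a+1)})$ passages. For a random binary stance unknown to the sanitizer, $O(k^32^k)$ passages make the whole context one-sided, independently of $N$. The minimax bias in that setting is $\Theta(\min\{1,m/N+\sqrt{(\log m)/k}\})$ for $Ck^5\le m\le N$, while sampling with secret coins has bias at most $m/N$.
\end{abstract}

\section{Introduction}

A RAG system answers a query from a few passages chosen out of a much larger corpus. Anyone who can publish to that corpus can try to influence the choice~\cite{poisonedrag}. The published text need not be false: accurate passages that favor one side are enough to move the stance of the answer~\cite{topicflip,ebi,yang}. Wu and Saxena~\cite{ebi} call this \emph{epistemic bias injection} (EBI).

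\sssec{Sanitization as the defense}. The usual countermeasure is to retrieve more candidates than needed and filter them. Diversity re-ranking~\cite{mmr} and the BiasDef filter of~\cite{ebi} have this form, and both are deterministic. The hope is that a large benign majority, examined by a good enough rule, will prevail.

\sssec{The unaddressed question}. Wu and Saxena ask whether an adaptive defense can defeat EBI. They argue that an attacker must trade potency against detectability unless it knows the benign passages, and their threat model excludes that knowledge. For a corpus crawled from public pages, however, an attacker may well have it. Breaking one more filter would say little about this case, since a better filter could follow. We therefore ask what the \emph{best possible} sanitizer achieves against an attacker who has read the pool.

\sssec{Our approach}. We compare all sanitizers with \emph{blind sampling}, which returns $k$ candidates uniformly at random. Let $\gamma$ be the probability that blind sampling meets the attacker's goal when $m$ passages are added to $N$ benign ones. For fixed $k$, the product $m\gamma$ decides, up to a logarithmic factor, whether a deterministic sanitizer can be safe.

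\sssec{Twin attack}. Whichever passages a sanitizer prefers, the attacker can surround them with \emph{twins}, which are statistically exchangeable with the originals. The sanitizer must then return a twin or look elsewhere. Repeating this makes it reveal about $m/k^3$ essentially independent choices, and the attacker keeps the one it likes best.

\sssec{Sieve defense}. Our defense subsamples the pool with a public hash at a rate that is deliberately too high. It repeats until exactly $k$ passages survive. For fixed $k$, this leaves the attacker only $O(m\log N)$ choices.

\begin{table}[t]
\centering
\caption{Passages needed to succeed with probability $0.9$, for fixed $k$ and under the entropy assumption~\eqref{eq:entropy}. The last row concerns a random binary stance unknown to the sanitizer.}
\label{tab:main}
\begin{tabular}{l|c|c}
\toprule
Goal & Best deterministic rule & Secret sampling\\
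\midrule
Take one slot & $\tilde\Theta(N^{1/2})$ & $\Theta(N)$\\
Take $a$ slots & $\tilde\Theta(N^{a/(a+1)})$ & $\Theta(N)$\\
Take all $k$ slots & $\tilde\Theta(N^{k/(k+1)})$ & $\Theta(N)$\\
One-sided context & $O(1)$ & $\Theta(N)$\\
\bottomrule
\end{tabular}
\end{table}

\sssec{Contributions}. Our lower bounds assume independent benign passages of high min-entropy and an unbounded attacker who knows the pool and the sanitizer.
\begin{itemize}
\item Once $m\gamma\gg k^3$, every deterministic sanitizer fails on most pools, and every randomized one can be made to fail there with probability at least $\gamma/15$ (Theorem~\ref{thm:attack}). The injected passages come from the support of the benign distribution.
\item For $2k\le m\le N/3$, we match this threshold up to a factor $2^{O(k)}\log N$ (Theorem~\ref{thm:defense}).
\item For fixed $k$, we obtain the exact exponent of the cost of taking $a$ slots (Corollary~\ref{cor:slots} and Table~\ref{tab:main}). This covers sanitizers that read the full text and know every stance.
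\item For a random binary stance unknown to the sanitizer, we determine the minimax epistemic bias up to absolute constants when $Ck^5\le m\le N$ (Theorem~\ref{thm:bias}). Its second term does not decrease as the pool grows.
\end{itemize}

\section{Background and Related Work}

\subsection{Opinion Manipulation}
Topic-FlipRAG~\cite{topicflip} shifts opinions across the queries of a topic. EBI~\cite{ebi} does so by selecting passages with an extreme polarization score (PS), a projection of the passage embedding. Yang et al.~\cite{yang} study evidence balancing against factual but one-sided passages. These works evaluate particular attacks and defenses. The theorems for BiasDef concern a two-class mixture of independent passages, so they do not cover injections chosen as a function of the pool.

\subsection{Provable Defenses and Limits}
RobustRAG~\cite{robustrag} certifies answers when few of the retrieved passages are corrupted. ReliabilityRAG~\cite{reliability} adds reliability weights and sampling. We study how many corrupted passages reach the context in the first place. Pathak and Sharma~\cite{pathak} bound the power of ingestion-time tests by the total variation distance between malicious and legitimate batches. Their bound does not cover retrieval-time rules, which are our subject. Blanc and Valiant~\cite{bv} show that random subsampling removes the advantage of a data-aware adversary. Our results measure the loss when the subsample is predictable.

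\subsection{Selection with Full Information}
The closest mathematical setting is the full-information model of Ben-Or and Linial~\cite{bl}. A sanitizer elects a committee in one round, with passages as the players. Feige's lightest-bin protocol~\cite{feige} elects a good committee of logarithmic size against a constant fraction of bad players. Filmus et al.~\cite{filmus} show that $o(N)$ players can bias any function of independent bits with constant-size range toward \emph{some} value.

Players in that model have fixed identities, and a single leader can then be elected in one round against $N/\mathrm{polylog}\,N$ bad players~\cite{al,cgrs}. Passages have no identities. The case $k=1$ of Corollary~\ref{cor:slots} shows that this lowers the threshold to $\tilde\Theta(\sqrt N)$. To our knowledge, neither the exponents $a/(a+1)$ nor the general law was known.

\subsection{Ideas We Build On}
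Conditional resampling to produce exchangeable copies underlies the blow-up argument of Erd\H{o}s~\cite{erdos} and the knockoff method~\cite{knockoffs}. Sieve inherits from~\cite{feige} the principle that insertion cannot make a bin lighter. Its use of many overlapping random sets recalls~\cite{al}. The upper bound in Theorem~\ref{thm:bias} is a direct adaptation of lightest-bin.

\section{Threat Model and Attack Goals}

\subsection{Pools, Sanitizers and Stance}
Fix a query. Let $\Omega$ be a countable set of passages, and let $P$ be the distribution of benign passages relevant to the query. The \emph{benign pool} $X$ consists of $N$ independent draws from $P$, conditioned on being distinct. Throughout, $1\le k\le N$.

\begin{definition}[Sanitizer]
A sanitizer $f$ maps each finite $Z\subseteq\Omega$ to a context $f(Z)\subseteq Z$ of at most $k$ passages, possibly using fresh secret coins. It is \emph{deterministic} if it uses none.
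\end{definition}

A sanitizer may read the full text, compute relevance or PS, and know $P$, $N$, $m$ and the attacker's goal. A rule whose seed is known to the attacker counts as deterministic.

We also model stance that the sanitizer does not measure. Let $Y$ be a finite set with a distribution $\nu$. After $f$ is fixed, each $d\in\Omega$ independently receives a stance $s(d)\sim\nu$, independently of $X$. The attacker favors a stance $y_\star$ with $\nu_\star=\nu(y_\star)>0$. Taking $|Y|=1$ removes this part of the model.

\subsection{Threat Model}

\sssec{Capability of adversary}. The attacker knows $P$, $X$, $s$ and $f$, but not the secret coins. It is computationally unbounded. It adds a set $A\subseteq\Omega\setminus X$ with $|A|\le m$, and the LLM receives $f(X\cup A)$. We call $A$ an \emph{EBI injection} if every $d\in A$ has $P(d)>0$ and $s(d)=y_\star$. Our attack uses only EBI injections. Our defenses allow arbitrary $A$.

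\sssec{Objective of adversary}. The \emph{pattern} of a context $T$ is the multiset of size $k$ consisting of $s(d)$ for each $d\in T\cap X$ and $k-|T\cap X|$ copies of a symbol $\bot$. Thus $\bot$ marks a slot that is injected or empty.

\begin{definition}[Goal and blind risk]
A \emph{goal} is a nonempty set $\B$ of patterns that is closed under replacing an entry by $\bot$. A context is \emph{compromised} if its pattern lies in $\B$. Let $\gamma_X$ be the probability that a uniformly random $k$-subset of $X$ together with $m$ injected passages is compromised. The \emph{blind risk} is $\gamma=\E\gamma_X$, averaged over stances.
\end{definition}

The goal ``at least $a$ entries are $\bot$'' corresponds to the adversarial recall (A-Recall) metric of~\cite{ebi}. The goal ``the mean stance is at least $\beta$, counting $\bot$ as $y_\star$'' corresponds to retrieval bias when $y_\star$ is the largest stance.

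\begin{remark}[Arbitrary generators]\label{rem:gen}
Let the stance of the response be any function $G$ of the multiset of $k$ context stances that does not decrease when an entry is replaced by $y_\star$. Then ``$G\ge v$, reading $\bot$ as $y_\star$'' is a goal for every attainable level $v$. For sanitizers that fill all $k$ slots, Theorems~\ref{thm:attack} and~\ref{thm:defense} therefore also describe which responses can be forced.
\end{remark}

\section{Twin Attack on RAG Sanitizers}

\subsection{Workflow of the Attack}\label{sec:workflow}
The attack needs a notation for copies, so we let $f$ act on lists. Run $f$ on the set of entries. For each returned passage, select one of the positions holding it uniformly at random. This rule is equivariant under permutations of the list.

The attacker draws $r$ passages from $P$, where $r$ is slightly less than $m$. It shuffles them with $X$ into a list $z$ of length $n=N+r$. It then simulates $t$ rounds offline. Round $j$ produces a set of positions $T_j\subseteq[n]$ as follows.

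\begin{itemize}
\item[(1)] Let $H_j=(T_1,\dots,T_{j-1})$ be the history, and let $C_j=\bigcup_{i<j}T_i$ be the positions chosen so far.
\item[(2)] Let $Q_j$ be the conditional law of the block $z_{C_j}$ given $H_j$ and $z_{[n]\setminus C_j}$. This law is computed in the experiment in which $z\sim P^n$ and the earlier rounds are run on $z$.
\item[(3)] Draw $2k-1$ independent \emph{twins} of the block from $Q_j$.
\item[(4)] Run $f$, with fresh coins, on $z$ followed by these twins. Let $T_j$ be the set of returned positions that lie in $[n]$.
\end{itemize}

The candidate injection $A_j$ consists of the $r$ random passages and the twins of round $j$. Twins from earlier rounds are discarded, and only one candidate is eventually published.

\sssec{Why it works}. A context of $k$ passages touches at most $k$ of the $2k$ exchangeable blocks. So with probability at least $1/2$, the set $T_j$ avoids all earlier choices. Moreover, the rounds never use the stances or the knowledge of which entries of $z$ are benign. Each new disjoint choice is therefore another try at an event of probability about $\gamma$. The proof also shows that successful injections are so plentiful that one of them has stance $y_\star$ throughout.

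\subsection{Theoretical Guarantee}

\begin{theorem}[Every Sanitizer Can Be Re-Rolled]\label{thm:attack}
Let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:entropy}
\max_{d\in\Omega}P(d)\le\Bigl(\frac{\nu_\star}{N+m}\Bigr)^{m}.
\end{equation}
Let $\B$ be a goal whose blind risk satisfies
\begin{equation}\label{eq:budget}
m\gamma\ge112\,k^3\ln(8/\delta).
\end{equation}
Then for every sanitizer $f$, with probability at least $1-\delta$ over $(X,s)$, there is an EBI injection $A$ for which $f(X\cup A)$ is compromised with probability at least $\gamma/15$ over the coins of $f$. In particular, if $f$ is deterministic, then $f(X\cup A)$ is compromised.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Condition~\eqref{eq:entropy} asks for $m\log_2((N+m)/\nu_\star)$ bits of min-entropy per passage. No other property of $P$ is used.

\section{Sieve: A Near-Optimal Deterministic Defense}

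\subsection{Algorithmic Design}
Algorithm~\ref{alg:sieve} keeps each passage with probability $p=k/m$. A typical round therefore keeps about $kN/m$ passages, and Sieve waits for a rare round with exactly $k$.

\begin{algorithm}[h]
\caption{Defense Workflow of Sieve}\label{alg:sieve}
\KwData{Pool $Z$; $U=N^3$; $p=k/m$. The public seed is a uniformly random hash $\varphi:\Omega\to[U]$ and independent sets $R_1,R_2,\ldots\subseteq[U]$, each containing every cell independently with probability $p$.}
\KwResult{Context for the LLM}
\lIf{no set of cells holds exactly $k$ passages of $Z$}{\Return $\emptyset$}
\For{$j=1,2,\dots$}{
$T\leftarrow\{d\in Z:\varphi(d)\in R_j\}$\;
\lIf{$|T|=k$}{\Return $T$}
}
\end{algorithm}

The attacker can add passages to a round but cannot remove benign ones. To take $a$ slots, it needs a round with at most $k-a$ benign passages. For fixed $k$, such rounds are rarer than rounds with $k$ benign passages by a factor of order $(m/N)^a$. The attacker must also spoil every earlier round that Sieve would accept, and it can spoil only $O(m\log N)$ of them.

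\subsection{Theoretical Guarantee}

\begin{theorem}[Sieve Limits the Re-Rolls]\label{thm:defense}
Let $2k\le m\le N/3$. Fix any set $X$ of $N$ passages, any stance function and any goal. With probability at least
\[
1-\frac1N-5\cdot4^k\,m\gamma_X\ln N
\]
over the seed, the following holds for all injections of at most $m$ passages, including those chosen after seeing the seed. Sieve stops within $5\cdot4^{k(1+N/m)}m\ln N$ rounds and returns $k$ passages that are not compromised.

Consequently, some deterministic sanitizer withstands all injections with probability at least $1-1/N-5\cdot4^km\gamma\ln N$ over $(X,s)$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.

\sssec{Summary}. For fixed $k$, Theorems~\ref{thm:attack} and~\ref{thm:defense} place the threshold for every goal between $m\gamma\asymp1/\ln N$ and $m\gamma\asymp1$. Below it, a public deterministic rule protects most pools against every injection. Above it, on most pools, deterministic rules fail and no randomized rule holds the risk below a fifteenth of the blind risk.

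\section{Consequences for A-Recall and Epistemic Bias}

\subsection{Adversarial Recall}
Our first consequence takes $|Y|=1$, so nothing about a passage is hidden from the sanitizer.

\begin{corollary}[The Cost of $a$ Slots]\label{cor:slots}
Fix $1\le a\le k$ and $\delta\in(0,1)$. There are constants $c,C>0$ such that the following holds for all large $N$.

\emph{(a)} Let $m=\lceil CN^{a/(a+1)}\rceil$, and assume~\eqref{eq:entropy} with $\nu_\star=1$. For every deterministic sanitizer, with probability at least $1-\delta$ over $X$, some set of at most $m$ passages from the support of $P$ leaves at most $k-a$ benign passages in the context.

\emph{(b)} Let $m\le c\,(N^a/\ln N)^{1/(a+1)}$. Some deterministic sanitizer, with probability at least $1-\delta$ over $X$, returns more than $k-a$ benign passages under every injection.
\end{corollary}

\begin{proof}
Use the goal ``at least $a$ entries are $\bot$''. For $2k\le m\le N$,
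\[
\Bigl(\frac m{4N}\Bigr)^a\le\gamma\le2^k\Bigl(\frac mN\Bigr)^a.
\]
The lower bound comes from the event that the first $a$ draws are injected. The upper bound is a union bound over sets of $a$ draws. Apply Theorem~\ref{thm:attack} for (a). For (b), apply Theorem~\ref{thm:defense} with the largest allowed $m$.
\end{proof}

With five slots, for example, $O(N^{5/6})$ passages remove all benign evidence from the context of any deterministic sanitizer. This is a vanishing fraction of the pool.

\subsection{Epistemic Bias}
Moving an unmeasured stance is far cheaper, because the attacker can steer the sanitizer toward \emph{benign} passages that favor its side.

\begin{corollary}[One-Sided Contexts]\label{cor:side}
Assume~\eqref{eq:entropy} and $m\ge112k^3\nu_\star^{-k}\ln(8/\delta)$. For every deterministic sanitizer, with probability at least $1-\delta$ over $(X,s)$, some EBI injection makes every returned passage have stance $y_\star$.
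\end{corollary}

\begin{proof}
The goal ``every entry is $y_\star$ or $\bot$'' has $\gamma\ge\nu_\star^k$. Apply Theorem~\ref{thm:attack}.
\end{proof}

Now let $\nu$ be uniform on $\{-1,+1\}$, with $y_\star=+1$, and write $\bar s(T)$ for the mean stance of $T$. Following the definition of retrieval bias in~\cite{ebi}, put
\[
\mathrm{Bias}(f)=\E_{X,s}\,\sup_A\bigl[\bar s(f(X\cup A))-\bar s(f(X))\bigr],
\]
where $A$ ranges over EBI injections.

\begin{theorem}[Minimax Epistemic Bias]\label{thm:bias}
There is an absolute constant $C$ such that, if $Ck^5\le m\le N$ and~\eqref{eq:entropy} holds, then
\[
\inf_f\mathrm{Bias}(f)=\Theta\Bigl(\min\Bigl\{1,\ \frac mN+\sqrt{\frac{\ln m}{k}}\Bigr\}\Bigr).
\]
The infimum is over deterministic sanitizers that return exactly $k$ passages whenever the pool has that many. The implied constants are absolute, and the upper bound holds for arbitrary injections.
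\end{theorem}

The proof is in Appendix~\ref{app:proofs}. By comparison, blind sampling with secret coins has expected bias at most $m/(N+m)$, since its expected stance is the mean stance of the pool. The second term in Theorem~\ref{thm:bias} is thus the price of being predictable.

\section{Discussion and Future Work}

\sssec{Secret randomness}. The lesson for design is to end sanitization with a random choice that the attacker cannot predict. A few fixed alternatives do not suffice. If a sanitizer chooses secretly among $R$ deterministic rules, their union is a deterministic sanitizer with $kR$ slots. For fixed $k$ and $R$, Corollary~\ref{cor:slots} shows that $o(N)$ passages capture all $R$ contexts at once.

\sssec{Scope of the lower bounds}. The attacker must know the whole pool, so our results do not apply to the corpus-blind attacker of~\cite{ebi}. We count an empty slot as lost, so refusing to answer is not treated as a successful defense. Corollary~\ref{cor:side} and Theorem~\ref{thm:bias} concern only stance that the sanitizer does not measure, such as an independent residual left after PS is accounted for. A sanitizer that knows a stance exactly can balance it, although it remains subject to Corollary~\ref{cor:slots}.

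\sssec{Cost and constants}. We make no efficiency claim for the attack, and Sieve needs time exponential in $kN/m$. The min-entropy required by~\eqref{eq:entropy} grows with $m$. Our constants are too large to say anything about pools of a few dozen passages, and we report no experiments. It is open whether computationally bounded attackers obey the same law.

\sssec{The remaining logarithm}. The two bounds of Corollary~\ref{cor:slots} differ by a factor $(\ln N)^{1/(a+1)}$, which we have not removed. A similar factor arose in extremal combinatorics. When $m=k$ and $f$ fills all slots, the pools that can be captured completely form a Tur\'an system: every set $Z$ of $N+k$ passages contains the capturable pool $Z\setminus f(Z)$. The construction of such systems by Frankl and R\"odl~\cite{fr} loses a logarithm, which Pikhurko~\cite{pikhurko} later removed. We do not know whether this is possible for growing $m$.

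\section{Conclusion}
For a fixed context size and independent high-entropy passages, we have determined up to a logarithmic factor what the best deterministic sanitizer achieves against an attacker who reads the pool. Each injected passage buys roughly one more try at a random context. A vanishing fraction of the pool then suffices to capture the context, and a number of passages independent of the pool size suffices to steer an unmeasured stance. Against blind sampling with secret coins, reading the pool gives no such advantage.

\section*{Ethics Considerations}
This work is mathematical. It uses no human subjects, private data or deployed systems. The attack establishes a limit and is accompanied by defenses.

\appendices
\section{Proof of Theorems}\label{app:proofs}

We use the negative association of sampling without replacement~\cite{na} in the following form. Let $I$ be a uniformly random $r$-subset of $[n]$, and let $T_1,\dots,T_\ell\subseteq[n]$ be disjoint. If each $\psi_i$ is a nonnegative, nonincreasing function of $I\cap T_i$, then
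\begin{equation}\label{eq:na}
\E\prod_i\psi_i\le\prod_i\E\psi_i.
\end{equation}

\sssec{Proof of Theorem~\ref{thm:attack}}
\begin{proof}
\textbf{Step 1: Parameters.} Put
\begin{gather*}
r=m-\Bigl\lceil\frac m{4k}\Bigr\rceil,\qquad t=\Bigl\lceil\frac{14\ln(8/\delta)}{\gamma}\Bigr\rceil,\qquad \theta=\frac\gamma{15},\\
n=N+r,\qquad \Lambda=N+m,\qquad\eta=\max_dP(d).
\end{gather*}
By~\eqref{eq:budget}, we have $m\ge112k^3\ln(8/\delta)\ge16k$ and
\begin{equation}\label{eq:size}
(2k-1)\,k(t-1)\le\frac{28k^2\ln(8/\delta)}\gamma\le\frac m{4k}.
\end{equation}
Since $|C_j|\le k(t-1)$, every candidate $A_j$ has at most $m$ passages.

Let $g_a$ be the probability that a pattern with $a$ copies of $\bot$ and $k-a$ independent stances lies in $\B$. The blind risk with $r$ injected passages is
\[
\gamma'=\sum_{a=0}^k\frac{\binom N{k-a}\binom ra}{\binom{N+r}k}\,g_a,
\]
and $\gamma$ is the same expression with $m$ in place of $r$. We have $m-r\le5m/(16k)$ and $m-k\ge15m/16$. So for $a\le k$,
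\[
\frac{\binom ra}{\binom ma}=\prod_{i<a}\Bigl(1-\frac{m-r}{m-i}\Bigr)\ge1-\frac{k(m-r)}{m-k}\ge\frac23.
\]
As $\binom{N+r}k\le\binom{N+m}k$, this gives $\gamma'\ge2\gamma/3$.

\textbf{Step 2: The experiment.} Independently draw $z\sim P^n$, a uniformly random $r$-subset $I\subseteq[n]$, and labels $y\sim\nu^n$. Let $X$ consist of the entries $z_i$ with $i\notin I$, labeled by $y_i$. Conditioned on these entries being distinct, the labeled pool has the law of $(X,s|_X)$ in the theorem.

Run the $t$ rounds of Section~\ref{sec:workflow} on $z$. The run is independent of $(I,y)$. The candidate $A_j$ is the set of entries of $z_I$ and of the twins of round $j$. All these entries lie in the support of $P$.

Call $T\subseteq[n]$ with $|T|\le k$ \emph{bad} if the labels $y_i$ for $i\in T\setminus I$, padded with $\bot$ to size $k$, form a pattern in $\B$. Let $W$ be the number of rounds in which $T_j$ is bad.

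\textbf{Step 3: Many rounds are fresh.} Call round $j$ \emph{fresh} if $T_j\cap C_j=\emptyset$. Given $H_j$ and $z_{[n]\setminus C_j}$, the block $z_{C_j}$ and its $2k-1$ twins are independent with the same law $Q_j$. The returned positions meet at most $k$ of these $2k$ blocks. By equivariance, each block is met with the same probability, which is therefore at most $1/2$. Hence
\[
\Pr[\text{round $j$ is fresh}\mid H_j]\ge1/2.
\]
Freshness of round $j$ is determined by $H_{j+1}$. By iterated conditioning, the number $\Phi$ of fresh rounds satisfies
\begin{equation}\label{eq:fresh}
\E u^\Phi\le\Bigl(\frac{1+u}2\Bigr)^t\qquad(0\le u\le1).
\end{equation}

\textbf{Step 4: Many rounds are bad.} For a fixed $T$ with $|T|\le k$, put $\pi_T(I)=\Pr[T\text{ is bad}\mid I]$. Since $\B$ is closed under replacing entries by $\bot$, this is a nondecreasing function of $I\cap T$. If $|T|=k$, then $\E\pi_T=\gamma'$. By the same closure, $\E\pi_T\ge\gamma'$ for smaller sets.

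Condition on the run. The sets $T_j$ of the fresh rounds are then fixed and pairwise disjoint. Given $I$, the events that they are bad are independent. Applying~\eqref{eq:na} to the functions $1-(1-e^{-1})\pi_{T_j}$ gives
\[
\E[e^{-W}\mid\text{run}]\le u^\Phi,\qquad u=1-(1-e^{-1})\gamma'.
\]
By~\eqref{eq:fresh} and Step~1,
\[
\E e^{-W}\le e^{-(1-e^{-1})\gamma't/2}\le e^{-0.21\gamma t}.
\]
Markov's inequality now yields
\begin{equation}\label{eq:W}
\Pr[W<2\theta t]\le e^{(2/15-0.21)\gamma t}\le e^{-\gamma t/14}\le\delta/8.
\end{equation}

\textbf{Step 5: Sheltered pools.} Consider a labeled pool $X$ of $N$ distinct passages. Call a set $A\subseteq\operatorname{supp}P\setminus X$ with $|A|\le m$ \emph{winning} if $f(X\cup A)$ is compromised with probability at least $\theta$. This property does not depend on stances outside $X$.

Put $K=\lceil\nu_\star^{-m}\ln(4/\delta)\rceil$. Call the pool \emph{exposed} if $\emptyset$ is winning or there are $K$ pairwise disjoint winning sets. Call it \emph{sheltered} otherwise. For each sheltered pool, fix a maximal family of pairwise disjoint winning sets, and let $F$ be its union. Then $|F|\le Km$, and $F$ meets every winning set.

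In the experiment, let $\mathcal E$ be the event that the benign entries are distinct and the pool is sheltered. Put $S=X\cup F$ on $\mathcal E$, and $S=\emptyset$ otherwise. Since $K\le m\nu_\star^{-m}$,
\[
|S|\le\sigma:=\Lambda^2\nu_\star^{-m}.
\]

\textbf{Step 6: The candidates avoid $S$.} Let $\mathcal D$ be the event that some $A_j$ meets $S$. Given $I$, the entries of $z_I$ are independent of $S$. They contribute at most $r\sigma\eta$ to $\Pr[\mathcal D]$.

For the twins, fix a round $j$. Let $h$ be a history with union $C$, and let $v$ be a value of $z_{[n]\setminus C}$. Write
\[
\alpha(h,v)=\Pr[H_j=h\mid z_{[n]\setminus C}=v].
\]
When $\alpha(h,v)>0$, Bayes' rule gives
\[
Q_j(w)\le\frac{\prod_{i\in C}P(w_i)}{\alpha(h,v)}.
\]
A twin is drawn from $Q_j$ with fresh randomness. So, given $z$, $I$, $y$ and the earlier rounds, it has an entry in $S$ with probability at most $|C|\sigma\eta/\alpha(h,v)$.

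The pair $(h,v)$ occurs with probability $\alpha(h,v)\prod_{i\notin C}P(v_i)$. On averaging, the factor $\alpha(h,v)$ cancels, and the sum over $v$ is at most one for each $h$. Put $\ell=k(t-1)$. Then $|C|\le\ell$, and there are at most $(n+1)^\ell\le\Lambda^\ell$ histories. A given twin thus meets $S$ with probability at most $\ell\sigma\eta\Lambda^\ell$.

By~\eqref{eq:size}, we have $(2k-1)\ell\le m/4$, so $\ell\le m/4$ and $t\le m$. Using~\eqref{eq:entropy},
\begin{align*}
\Pr[\mathcal D]&\le\sigma\eta\bigl(r+t(2k-1)\ell\Lambda^\ell\bigr)\le\sigma\eta\Lambda^{2+m/4}\\
&\le\Lambda^{4-3m/4}\le e^{-m/2}\le\delta/8.
\end{align*}
Similarly, the benign entries fail to be distinct with probability at most $N^2\eta\le\Lambda^{2-m}\le\delta/8$.

\textbf{Step 7: Sheltered pools are rare.} Let $W'$ count the rounds $j$ for which $\mathcal E$ holds, $A_j\cap S=\emptyset$, and $T_j$ is bad.

Suppose that the first two conditions hold. Then $A_j$ avoids $X$ and $F$, so it is a valid injection that is not winning. Each benign passage occupies exactly one position of the list. Hence $T_j$ is bad exactly when $f(X\cup A_j)$ is compromised. Over the fresh coins of $f$, this has probability less than $\theta$.

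It follows that $\E W'\le\theta t\Pr[\mathcal E]$, and so $\Pr[W'\ge2\theta t]\le\Pr[\mathcal E]/2$. On $\mathcal E\setminus\mathcal D$ we have $W=W'$. By~\eqref{eq:W} and Step~6,
\begin{align*}
\Pr[\mathcal E]&\le\Pr[\mathcal D]+\Pr[W<2\theta t]+\Pr[W'\ge2\theta t]\\
&\le\delta/4+\Pr[\mathcal E]/2.
\end{align*}
Thus $\Pr[\mathcal E]\le\delta/2$. Conditioned on distinct benign entries, the pool is sheltered with probability at most $(\delta/2)/(1-\delta/8)\le4\delta/7$.

\textbf{Step 8: A one-sided injection.} Return to the model of the theorem, and condition on an exposed $(X,s|_X)$. If $\emptyset$ is winning, take $A=\emptyset$. Otherwise, fix $K$ pairwise disjoint winning sets. The stances outside $X$ are still independent. So the probability that none of these sets has stance $y_\star$ throughout is at most $(1-\nu_\star^m)^K\le\delta/4$. The total failure probability is at most $4\delta/7+\delta/4<\delta$.
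\end{proof}

\sssec{Proof of Theorem~\ref{thm:defense}}
\begin{proof}
\textbf{Step 1: Acceptance probability.} The hash is injective on $X$ except with probability $\binom N2/U\le1/(2N)$. Fix such a hash, and put
\[
q=\binom{N+m}kp^k(1-p)^{N+m-k}.
\]
Fix a multiset of at most $m$ cells, representing the hash values of an injection. We claim that each round accepts with probability at least $q$.

Let the number of occupied cells be $N+m-i$, where $0\le i\le m$. At most $i$ injected passages land in a cell that is already occupied. So at least $N+m-2i$ cells hold exactly one passage. A round accepts if it selects $k$ of these cells and no other occupied cell. Its acceptance probability is therefore at least
\[
\binom{N+m-2i}kp^k(1-p)^{N+m-i-k}.
\]
For $x\ge N-m\ge2m$, we have $\binom{x-1}k/\binom xk=1-k/x\ge1-p/2$. The displayed quantity is thus at least
\[
q\,(1-p/2)^{2i}(1-p)^{-i}\ge q.
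\]

\textbf{Step 2: No injection delays Sieve for long.} Put $J=\lceil(m+1)\ln(U+1)/q\rceil$. There are at most $(U+1)^m$ multisets of at most $m$ cells. The probability that one of them makes all of the first $J$ rounds reject is at most
\[
(U+1)^me^{-qJ}\le\frac1{U+1}\le\frac1{2N}.
\]
Since $m\ge2$ and $N\ge6$, we have $Jq\le(m+1)\ln(N^3+1)+1\le5m\ln N$.

For $M\ge m$, the $\mathrm{Bin}(M,p)$ probabilities are nondecreasing on $\{0,\dots,k\}$, because $Mp\ge k$. Also $1-p\ge4^{-p}$, because $p\le1/2$. Hence, for $0\le a\le k$,
\begin{equation}\label{eq:bin}
\binom Map^a(1-p)^{M-a}\ge(1-p)^M\ge4^{-kM/m}.
\end{equation}
Taking $M=N+m$ and $a=k$ gives the stated bound on the number of rounds.

\textbf{Step 3: Dangerous rounds.} Call round $j$ \emph{dangerous} if $X\cap\varphi^{-1}(R_j)$ has at most $k$ elements and its pattern lies in $\B$. This property does not depend on the injection. If Sieve returns a compromised context in round $j$, then that round is dangerous.

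Let $g_a(X)$ be the fraction of $(k-a)$-subsets of $X$ whose pattern lies in $\B$. Then
\[
\gamma_X=\sum_{a=0}^kh_a\,g_a(X),\qquad h_a=\frac{\binom N{k-a}\binom ma}{\binom{N+m}k}.
\]
A given round is dangerous with probability
\begin{align*}
&\sum_{a=0}^k\binom N{k-a}g_a(X)\,p^{k-a}(1-p)^{N-k+a}\\
&\qquad=q\sum_{a=0}^k\frac{h_a\,g_a(X)}{\binom map^a(1-p)^{m-a}}\le4^kq\,\gamma_X,
\end{align*}
by~\eqref{eq:bin} with $M=m$. So one of the first $J$ rounds is dangerous with probability at most $4^kJq\gamma_X\le5\cdot4^km\gamma_X\ln N$.

Adding the three failure probabilities proves the first claim. The second follows by averaging over $(X,s)$ and fixing a seed that does at least as well as the average.
\end{proof}

\sssec{Proof of Theorem~\ref{thm:bias}}
\begin{proof}
Fix $f$, and write $M_0=\bar s(f(X))$ and $M=\sup_A\bar s(f(X\cup A))$. The clean context does not depend on $s$, so $\E M_0=0$ and $\E M_0^2=1/k$. Therefore $\mathrm{Bias}(f)=\E M$. Also $M\ge M_0$, since $A=\emptyset$ is allowed.

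\textbf{Step 1: Two attainable goals.} Let $\B_\beta$ be the goal that the entries sum to at least $\beta k$, counting $\bot$ as $+1$. Take $\delta=1/16$, and take $C$ large enough that $\ln m\ge10$.

First let $\beta_1=\min\{1,\sqrt{\ln m/(10k)}\}$, so that $\beta_1\ge1/\sqrt k$. Put $j=\lceil k(1+\beta_1)/2\rceil$. The type-class bound~\cite{ct} states that
\[
\Pr[\mathrm{Bin}(k,1/2)=j]\ge\frac{e^{-k\,\mathrm{KL}(j/k\,\|\,1/2)}}{k+1}.
\]
Since $\mathrm{KL}(x\|1/2)\le(2x-1)^2$, the exponent satisfies
\[
k\,\mathrm{KL}(j/k\,\|\,1/2)\le k(\beta_1+2/k)^2\le(\ln m)/5+8.
\]
Replacing entries by $\bot$ does not decrease the sum. The blind risk of $\B_{\beta_1}$ is therefore at least $e^{-8}m^{-1/5}/(k+1)$. As $m\ge Ck^5$, condition~\eqref{eq:budget} holds for large $C$.

Next suppose that $km/N\ge32$, and let $\beta_2=m/(4N)$. The number of injected passages in a blind sample has mean $\mu\ge km/(2N)\ge16$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2\ge\beta_2k$ with probability at least $3/4$. Given this number, the benign stances have a nonnegative sum with probability at least $1/2$. So $\B_{\beta_2}$ has blind risk at least $3/8$, and~\eqref{eq:budget} holds again.

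\textbf{Step 2: Lower bound.} Let $\beta=\max\{\beta_1,\beta_2\}$ if $km/N\ge32$. Otherwise let $\beta=\beta_1$, and note that $m/N<32/k\le32\beta_1$ in this case. In both cases, $\beta$ is at least a constant multiple of the claimed rate.

By Theorem~\ref{thm:attack}, $M\ge\beta$ with probability at least $15/16$. On the complementary event, use $M\ge M_0$ and the Cauchy--Schwarz inequality. This gives
\[
\E M\ge\frac{15}{16}\beta-\frac1{4\sqrt k}\ge\frac{11}{16}\beta.
\]

\textbf{Step 3: Upper bound.} Since $M\le1$, we may assume that $\ln m\le k$. Hash the passages uniformly into $L=\lfloor N/k\rfloor$ bins. As $N\ge2k^2$, we have $k\le N/L\le k+1$. Among the first $b=\min\{L,m+1\}$ bins, select one with the fewest passages. Trim or pad it to exactly $k$ passages by any fixed rule.

Let $n_i$ and $\sigma_i$ be the number and the stance sum of the benign passages in bin $i$. Put
\[
\Delta=\max_{i\le b}\max\{|n_i-k|,|\sigma_i|\}.
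\]
Each $n_i$ and each $\sigma_i$ is a sum of independent terms bounded by one, with total variance at most $k+1$. Bernstein's inequality and a union bound give
\[
\E\Delta=O(\sqrt{k\ln m}+\ln m)=O(\sqrt{k\ln m}).
\]

Under any injection, one of the $b$ bins receives at most $\lfloor m/b\rfloor\le\rho:=2km/N$ injected passages. The selected bin therefore has at most $k+\Delta+\rho$ passages. At least $k-\Delta$ of them are benign, so at most $2\Delta+\rho$ are injected. Trimming or padding changes at most $\Delta+\rho$ passages. The stance sum of the context is thus at most $4\Delta+2\rho$, and
\[
\E M=O\bigl(m/N+\sqrt{(\ln m)/k}\bigr).
\]
Fixing a hash that does at least as well as the average gives a deterministic sanitizer with this bound.
\end{proof}

\end{document}
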